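\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbf{B}}

\title{A Sharp Tradeoff between Stored Information and Queries\\ for Sampling Strongly Log-Concave Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many samplers for multimodal distributions first explore the state space and then sample with the help of a record of what they found. We determine the cost of exploration and the value of each bit of the record, for mixtures of $K$ densities on $\R^d$ whose potentials have Hessians between $I$ and $\kappa I$. The modes are unknown and need not be separated. Cost is the number of evaluations of the unnormalized density. Without a record, the worst-case cost is $\kappa^{d/2}$ up to polynomial factors. With a record of $S$ bits, it is $\max\{1,\kappa^{d/2}2^{-S/(K-1)}\}\,e^{o(d)}$, and the threshold for polynomial cost is $\frac d2\log_2\kappa$ bits for each component after the first. In these last statements $\kappa>1$ is fixed, while $K$, the distances between modes, the inverse weights and the inverse accuracy are polynomial in $d$. The record may be computed from full knowledge of the target and a random tape shared with the sampler.
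\end{abstract}

\bigskip

\noindent\textbf{Keywords:} multimodal sampling, exploration, query complexity, log-concave mixtures

\medskip

\noindent\textbf{MSC Codes:} 65C05, 65C40, 68Q17, 94A17

\section{Introduction}

A smooth, strongly log-concave density can be sampled efficiently by a local Markov chain. For a mixture of such densities the same chain may never leave the component in which it starts. Tan and Lu \cite{TL} describe three tasks that a multimodal sampler has to carry out: finding the modes, equilibrating inside them, and balancing their weights. Their method follows the principle \textit{look before you leap}. A hot ensemble searches for modes and records the location, Hessian and weight of each, as in \cite{ALPS}. A cold ensemble then samples, using proposals from a Gaussian mixture $\hat\rho$ built from this record together with the birth-death process of \cite{LLN}.

The convergence theorem in \cite{TL} starts when the search has succeeded. It assumes that $\hat\rho\ge c\,\pi$, where $\pi$ is the target. For mixtures of strongly log-concave densities, \cite[Theorem 3.7]{TL} verifies this when all modes are known and well separated and the support is bounded. The resulting $c$ is about $\kappa^{-d/2}$, where $\kappa$ is the condition number, times a factor exponentially small in the squared diameter of the support.

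This leaves two questions about the principle itself. How expensive is it to look? And how much of what was seen must be handed to the sampler for the leap to be cheap? We answer both for mixtures of $K$ strongly log-concave densities, with unknown modes and no separation. If the sampler receives $S$ bits, the optimal number of density evaluations is, to leading exponential order,
\begin{equation}\label{eq:law}
\max\bigl\{1,\ \kappa^{d/2}\,2^{-S/(K-1)}\bigr\}.
\end{equation}
One component comes for free, and one more bit for each of the others halves the cost.

\paragraph{Our contribution}
We prove three bounds. The first concerns $S=0$. Every such mixture can be sampled with $\kappa^{d/2}$ queries times a polynomial factor, which depends only logarithmically on the distances between modes and not at all on the weights (Theorem~\ref{thm:look}).

The second is our main theorem. For fixed $\kappa$, and polynomially bounded distances, inverse weights and inverse accuracy, the cost \eqref{eq:law} is attained up to a polynomial factor when $\kappa$ is replaced by $\kappa+\eta$, for any fixed $\eta>0$ (Theorem~\ref{thm:main}). The $S$ bits are written by an encoder that knows the target and shares a random tape with the sampler.

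The third is a matching lower bound for all algorithms in the same model (Theorem~\ref{thm:lower}). It follows that the threshold for polynomial cost is $(K-1)\frac d2\log_2\kappa$ bits. This is less than it takes to write down the locations of the modes, which is of order $Kd\log d$ bits.

The main difficulty is to pay only once for each component. A component can be hard to locate, and even near its mode its typical set can be hidden among other components. Two facts let us deal with both obstacles through a single rare event. A component is dominated by $\kappa^{d/2}$ times a standard Gaussian centered at its \emph{mean}, which, unlike its mode, can be estimated from samples. Also, the ratio of a component to a mixture $\hat\rho$ of such Gaussians is log-concave. A penalty based on the birth-death ratio $\hat\rho/\pi$ therefore removes the known components and keeps the unknown ones log-concave.

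\paragraph{Related works}
That unequal variances are an obstacle is well known. Woodard, Schmidler and Huber \cite{WSH} showed that they make tempering exponentially slow. Ge, Lee and Risteski \cite{GLR} gave a polynomial-time algorithm for mixtures of translates of one strongly log-concave density. They also proved a $2^{\Omega(d)}$ query lower bound for bounded perturbations of a mixture of two Gaussians with different variances. Our lower bound uses their idea of hiding a narrow Gaussian under a wide one; it holds for exact mixtures, has the optimal base, and accounts for stored information. He and Zhang \cite{HZ} determined the query complexity for general smooth densities, where the base grows with the second moment.

Lee and Santana-Gijzen \cite{LSG} classify multimodal samplers by the kind of advice they receive. They obtain polynomial bounds from one starting point per component, assuming that each component keeps a significant weight under all tilts towards its point. Koehler, Lee and Vuong \cite{KLV} show that $\tilde O(K/\varepsilon^2)$ exact samples from the target suffice to generate new ones with accuracy $\varepsilon$. Monmarch\'e \cite{Mon} studies how to correct the weights once all modes have been sampled. To our knowledge, the amount of advice that is necessary had not been determined. Memory--query tradeoffs are known for convex problems \cite{MSSV,YB}. They restrict working memory, whereas we restrict what is retained from exploration.

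Several tools are borrowed. The doubling rule in Algorithm~\ref{alg:look} is that of \cite{Lit,BG}. Describing a random point by its index on a shared tape is taken from \cite{HJMR}. Repelling a search from known minima goes back at least to \cite{LM}. The use of entropy dissipation to show that a slowly mixing chain reaches local equilibrium follows \cite{BCESZ,LMRRW}.

\section{The Algorithm}

\subsection*{Notations}
\begin{itemize}
\item $f=e^{-V}=\sum_{i=1}^K f_i$, with $f_i=e^{-V_i}$, is the unnormalized target, $Z=\int f$, and $\pi=f/Z$.
\item $\pi=\sum_i w_i\pi_i$, where $\pi_i\propto f_i$. The tempered components are $\pi_{i,\beta}\propto e^{-\beta V_i}$.
\item $\mu_i$ and $m_i$ are the mode and the mean of $\pi_i$, and $a_i=V_i(\mu_i)$.
\item $a_*=-\log Z+\frac d2\log(2\pi/\kappa)$. The expression $2\pi$ always denotes the number.
\item $\B(x,t)$ is the closed Euclidean ball, and $\log$ is the natural logarithm.
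\end{itemize}

\subsection{The model}
A query at $x$ returns $V(x)$. The decomposition of $f$ is not available to the sampler.

An \emph{$(S,T)$-scheme} consists of an encoder and a sampler. They share a random tape $\omega$, which is independent of the target and can be read at any position. The encoder sees the whole target and $\omega$, and writes a message of $S$ bits. The sampler reads the message and $\omega$, tosses private coins, makes at most $T$ queries, and outputs a point. Both know the parameters of the class of targets. Computation and working memory are not charged.

The scheme has \emph{accuracy $\varepsilon$} if, for every target in the class, with probability at least $3/4$ over $\omega$, the law of the output given $\omega$ is within $\varepsilon$ of $\pi$ in total variation. Given $\omega$ the message is fixed, so one message yields arbitrarily many independent approximate samples.

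\subsection{Exploration at a random temperature}
Let $\nu$ be a probability measure on finitely many \emph{centers}, and let $\gamma\in(0,1]$ and $b\in\R$. Define
\begin{equation}\label{eq:floor}
t_\nu(x)=\min\Bigl\{t\ge0:\nu(\B(x,t))\ge\frac1{2K}\Bigr\},\qquad D=\sqrt\gamma\,t_\nu,\qquad F=b+\tfrac12D^2 .
\end{equation}
The function $D$ is $1$-Lipschitz. If $\nu$ is uniform on at most $K$ centers, $t_\nu$ is the distance to the nearest one. We call $F$ the \emph{floor}. It is meant to lie below the potentials of the components found so far. A point with $V(x)<F(x)$ is a \emph{violation}.

A \emph{scout} with parameter $\beta_0\in(0,1]$ draws $z\sim\nu$, draws $\log\beta$ uniformly from $[\log\beta_0-1,0]$, and queries a point $x\sim\mathcal N(z,(\gamma\beta)^{-1}I)$. Let $q_\beta$ be the density of $x$ given $\beta$. By \eqref{eq:floor},
\begin{equation}\label{eq:q}
q_\beta\ge\frac1{2K}\Bigl(\frac{\gamma\beta}{2\pi}\Bigr)^{d/2}e^{-\beta D^2/2}.
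\end{equation}
Without a message, we learn a floor by Algorithm~\ref{alg:look}. The level $b$ will be chosen by bisection.

\begin{algorithm}[ht]
\caption{Learning a floor at level $b$}\label{alg:look}
\begin{algorithmic}[1]
\State Give weight $1$ to every point of a finite set $\mathcal G$. Let $\nu$ always denote the normalized weights.
\For{$T_0+1$ phases}
\State Send up to $T_1$ scouts, stopping at the first violation $x$.
\State If there is none, \Return the current floor.
\State Double the weight of every $z\in\mathcal G$ with $|z-x|<t_\nu(x)$.
\EndFor
\State \Return ``$b$ is too high''.
\end{algorithmic}
\end{algorithm}

\subsection{Local updates}
For a positive integrable function $g$ and $L\ge1$, let $P$ be the random walk Metropolis kernel for $g$ with proposals $\mathcal N(x,(Ld)^{-1}I)$. To \emph{relax in $g$ for time $\tau$} is to apply
\[
\bar P=\frac1\tau\int_0^\tau e^{t(P-I)}\,dt ,
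\]
that is, to draw $t$ uniformly from $[0,\tau]$ and make a Poisson$(t)$ number of steps. We cap this number at $10\tau$. The cap changes the law by at most $e^{-\tau}$, which is absorbed in the error terms below.

Let $n$ be the size parameter of Assumption~\ref{asp:size}. We write $Q(x,\cdot)$ for the law obtained by drawing a uniform point of $\B(x,n^{-4})$ and relaxing in $f$, with $L=\kappa$, for a time polynomial in $n$.

\subsection{Sampling with a message}
The sampler finds the components one at a time. For each it keeps an \emph{anchor}, from which $Q$ has a fair chance of producing a sample of that component, and a center $z_j$ near its mean.

It uses constants $\delta,\theta,C_1,N$, which are fixed in the proof, and $\gamma=1/(1+\delta)$. Let $\nu$ be uniform on the centers found so far. The message supplies a level $b$ and a scale $\ell\ge d$. They determine the floor $F$ and the functions
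\begin{equation}\label{eq:g}
\hat\rho(x)=e^{-b}\sum_j e^{-\gamma|x-z_j|^2/2},\qquad g=f\,\Bigl(1+\frac{\hat\rho}{f}\Bigr)^{-N}.
\end{equation}
Note that $e^{-F}\le\hat\rho\le Ke^{-F}$. A new anchor comes from one of two kinds of \emph{trial}.
\begin{itemize}
\item A \emph{cold trial} draws $x$ from the density proportional to $\hat\rho$. With probability $\min\{1,f(x)/\hat\rho(x)\}$ it passes and returns $x$.
\item A \emph{hot trial} sends a scout with $\beta_0=\delta^2d/\ell$. It passes if $V(x)<F(x)$ and $V(x)\le b+C_1\ell$. In that case it draws a uniform point of $\B(x,\theta\sqrt d)$, relaxes in $g$, and returns the result.
\end{itemize}
Trials are numbered, and each takes its randomness from its own part of the tape. The message can therefore refer to a block of consecutive trials.

\begin{algorithm}[ht]
\caption{Sampling with a message}\label{alg:leap}
\begin{algorithmic}[1]
\State Draw $n$ points from $Q(0,\cdot)$ using the tape. The message names one as the first anchor.
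\For{stage $=1,\dots,K$}
\State Using the tape, draw a \emph{pool} of $n^{11}$ points from $Q(x,\cdot)$, where $x$ is the latest anchor.
\State The message names $\lceil\delta^{-2}\rceil$ points of the pool. Add their average to the centers.
\If{stage $<K$}
\State The message gives $b$, $\ell$, a kind of trial, a block of trials and a rank.
\State Run the trials of this block. The passing trial of the given rank returns the next anchor.
\EndIf
\EndFor
\State The message names at most $K$ points of the pools, and a probability for each.
\State With private coins, choose one of these points $y$ and \Return a draw from $Q(y,\cdot)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

\subsection{Main results}

\begin{assumption}\label{asp:mix}
$K\ge2$, $\kappa>1$ and $R\ge1$. Each $V_i$ is of class $C^2$, with $I\preceq\nabla^2V_i\preceq\kappa I$ and $|\mu_i|\le R$.
\end{assumption}

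This is in force throughout. The main theorem needs one more condition.

\begin{assumption}\label{asp:size}
$n$ is an integer with $n\ge\max\{d,K,R\}$, and $w_i\ge1/n$ for every $i$.
\end{assumption}

We will often use the elementary bounds
\begin{equation}\label{eq:basic}
\tfrac12|x-\mu_i|^2\le V_i-a_i\le\tfrac\kappa2|x-\mu_i|^2,\qquad |\nabla V_i|^2\le2\kappa(V_i-a_i),\qquad V\le\min_iV_i\le V+\log K.
\end{equation}
Integrating the first of them gives
\begin{equation}\label{eq:ai}
a_*\le a_i\le a_*+\tfrac d2\log\kappa+\log(1/w_i).
\end{equation}
It also gives $\E_{\pi_{i,\beta}}e^{\beta(V_i-a_i)/2}\le(2\kappa)^{d/2}$, and hence
\begin{equation}\label{eq:tail}
\pi_{i,\beta}\bigl(\beta(V_i-a_i)>d\log(2\kappa)+2t\bigr)\le e^{-t}.
\end{equation}
Integration by parts gives $\E_{\pi_i}|x-\mu_i|^2\le d$ and $\E_{\pi_i}|\nabla V_i|^2\le\kappa d$.

The first lemma says that a component is never too light at high temperature, and that it lies under a Gaussian centered at its mean.

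\begin{lemma}\label{lem:env}
For every $i$, every $\beta\in(0,1]$ and every $x\in\R^d$,
\[
\textup{(a)}\ \ \int e^{-\beta(V_i-a_*)}\ge w_i\Bigl(\frac{2\pi}{\kappa\beta}\Bigr)^{d/2},
\qquad\qquad
\textup{(b)}\ \ V_i(x)\ge a_*+\tfrac12|x-m_i|^2 .
\]
\end{lemma}

The second says that a scout detects a component lying below the floor with probability about $\kappa^{-d/2}$.

\begin{lemma}\label{lem:scout}
Suppose $\pi_i(V_i<F)\ge\varepsilon$, where $0<\varepsilon\le1/2$. Let $\Lambda\ge\max\{100,\kappa,1/\varepsilon,d\log(2\kappa),a_i-b\}$, and put
\[
H=d\log(2\kappa)+12\log\Lambda,\qquad r=D(\mu_i),\qquad
\Gamma=\max\bigl\{1,\ \beta_0(b-a_i+r^2/2)+r\sqrt{2H\beta_0}\bigr\}.
\]
There is $\beta\in[\beta_0,1]$ with $\beta r^2\le4\Gamma+8H+4\beta(a_i-b)$ such that a scout lands in the set $\{V_i<F\}\cap\{V_i\le a_i+H/\beta_0\}$ with probability at least
\[
\frac{w_i\,\gamma^{d/2}\,e^{-\Gamma+\beta(b-a_*)}}{4Kd\,\Lambda^6\log(e/\beta_0)}\;\kappa^{-d/2}.
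\]
\end{lemma}

The next two say that relaxation gives the components their correct shapes, though not their correct weights. A bar over $g$ or $g_j$ denotes normalization to a probability density.

\begin{lemma}\label{lem:local}
Suppose $g\ge\sum_jg_j$, where the Hessian of each $-\log g_j$ lies between $I$ and $LI$. Let $\sigma_0$ be a probability density with $\sigma_0/g$ bounded, let $\sigma=\sigma_0\bar P$, and put $\alpha_j=\int\sigma g_j/g$. Then, with an absolute constant $C$,
\[
\sum_j\bigl\|\sigma g_j/g-\alpha_j\bar g_j\bigr\|_{L^1}\le C\sqrt{Ld\,\KL(\sigma_0|\bar g)/\tau}.
\]
\end{lemma}

\begin{lemma}\label{lem:Q}
Let Assumption~\ref{asp:size} hold, with $n$ large in terms of $\kappa$, and let the relaxation time of $Q$ be $n^{50}$. There is a map $\alpha$ from $\R^d$ to the probability vectors in $\R^K$ such that:
\begin{enumerate}[\upshape(a)]
\item $Q(x,\cdot)$ is within $n^{-20}$ of $\sum_i\alpha_i(x)\pi_i$ in total variation whenever $|x|\le n^2$;
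\item $\|\int\alpha\,d\pi-w\|_1\le n^{-3}$;
\item the set $A_i=\{x:|x|\le n^2,\ \alpha_i(x)\ge n^{-2}\}$ of \emph{anchors for $i$} has $\pi_i(A_i)\ge0.9$.
\end{enumerate}
\end{lemma}

We can now state the cost of exploration, followed by the main theorem and the lower bound.

\begin{theorem}\label{thm:look}
Under Assumption~\ref{asp:mix}, for every $\varepsilon\in(0,1/8]$ there is an algorithm that uses no message, makes at most
\[
\kappa^{d/2}\bigl(dK\kappa\log(2R)/\varepsilon\bigr)^{C}
\]
queries, and outputs a point whose law is within $4\varepsilon$ of $\pi$ in total variation. Here $C$ is an absolute constant. With probability at least $1-\varepsilon$, the algorithm also finds a Gaussian mixture $q$ with
\begin{equation}\label{eq:dom}
\int\bigl(\pi-20K^3\kappa^{d/2}q\bigr)_+\le2\varepsilon .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:main}
For every $\kappa>1$ and $\eta>0$ there is $C=C(\kappa,\eta)$ with the following property. For every integer $S\ge0$, the targets satisfying Assumptions~\ref{asp:mix} and~\ref{asp:size} admit an $(S,T)$-scheme with accuracy $1/n$ and
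\[
T\le n^{C}\bigl(1+(\kappa+\eta)^{d/2}\,2^{-S/(K-1)}\bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0\ge8$ such that the following holds for $d\ge2$, $\kappa\ge1+2/d$ and $R\ge C_0\kappa(d+K)$. Suppose an $(S,T)$-scheme has accuracy $1/(8K)$ on the targets that satisfy Assumption~\ref{asp:mix} and have all weights at least $1/(2K)$. Then
\[
T+1\ge\frac{\kappa^{(d-1)/2}\,2^{-S/(K-1)}}{40K\log(8K)} .
\]
This remains true if a query also returns all existing derivatives of $V$.
\end{theorem}

Since $\eta$ is arbitrary, the last two theorems match.

\begin{corollary}
Fix $\kappa>1$ and let $d\to\infty$ with $C_0\kappa(d+K)\le R=n\le d^{O(1)}$. Let $T_*(S)$ be the least $T$ for which the targets satisfying Assumptions~\ref{asp:mix} and~\ref{asp:size} admit an $(S,T)$-scheme with accuracy $1/n$. Then, uniformly in $S$,
\[
\log_2(1+T_*(S))=\Bigl(\frac d2\log_2\kappa-\frac S{K-1}\Bigr)_++o(d).
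\]
Put $S_*=(K-1)\frac d2\log_2\kappa$ and fix $\xi>0$. Then $T_*(S)\le d^{O(1)}$ if $S\ge(1+\xi)S_*$, and $T_*(S)\ge e^{\Omega(d)}$ if $S\le(1-\xi)S_*$.
\end{corollary}

The lemmas are proved in Appendix~\ref{app}. We prove the theorems in the order stated.

\subsection{Proof of Theorem~\ref{thm:look}}

Let $\mathcal G\subset\B(0,R)$ be a $d^{-1/2}$-net of that ball with $|\mathcal G|\le(3R\sqrt d)^d$. Set
\[
\gamma=\frac d{d+1},\qquad T_0=\lceil6K\log|\mathcal G|\rceil,\qquad
\Lambda=100\Bigl(d\log(2\kappa)+\kappa+\frac K\varepsilon\Bigr),\qquad \beta_0=\frac1{100\Lambda R^2},
\]
and $b_0=\min_ia_i-\frac12-\log K$. Note that $\gamma^{d/2}\ge1/2$.

\medskip\noindent
1. \emph{A level $b\le b_0$ is never declared too high.} Choose $z_i\in\mathcal G$ within $d^{-1/2}$ of $\mu_i$. Then $|x-\mu_i|^2\ge\gamma|x-z_i|^2-1$. At a violation $x$, \eqref{eq:basic} gives an index $i$ with
\[
a_i-\tfrac12+\tfrac\gamma2|x-z_i|^2\le V_i(x)\le V(x)+\log K<a_i-\tfrac12+\tfrac\gamma2t_\nu(x)^2 .
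\]
So the weight of $z_i$ is doubled. The points that are doubled have $\nu$-measure less than $1/(2K)$, so the total weight grows by a factor of at most $e^{1/(2K)}$. After $k$ violations, $2^{k/K}\le|\mathcal G|e^{k/(2K)}$, which forces $k\le T_0$.

\medskip\noindent
2. \emph{Choice of the level.} By \eqref{eq:basic}, $V(0)-\kappa R^2/2-1-\log K\le b_0<V(0)$. We bisect over $b\in V(0)+\mathbb Z$. The lower end of the interval is always a level at which Algorithm~\ref{alg:look} returned a floor, and the upper end is always known to exceed $b_0$. After $O(\log(K\kappa R))$ runs we have a floor whose level satisfies
\begin{equation}\label{eq:level}
b_0-1<b\le V(0),\qquad\text{and hence}\qquad e^{b-a_*}\ge\frac1{5K}.
\end{equation}

\medskip\noindent
3. \emph{The floor is nearly valid.} Call a floor \emph{bad} if its level satisfies \eqref{eq:level} and some $i$ has $w_i\ge\varepsilon/K$ and $\pi_i(V_i<F)\ge\varepsilon$. For such $i$ we have $a_i-b\le\Lambda$ by \eqref{eq:ai}. Also $b-a_i\le\kappa R^2/2$, $D(\mu_i)\le2R$ and $H\le2\Lambda$, so $\Gamma=1$ in Lemma~\ref{lem:scout}. A scout therefore finds a violation with probability at least
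\[
p=\frac{\varepsilon\,\kappa^{-d/2}}{120K^3d\,\Lambda^6\log(e/\beta_0)} .
\]
Let $T_2$ be the bound on the total number of phases given by Step 2, and take $T_1=\lceil p^{-1}\log(T_2/\varepsilon)\rceil$. With probability at least $1-\varepsilon$, no bad floor is returned.

\medskip\noindent
4. \emph{Sampling.} If the floor is not bad, the function $\tilde f=\sum_if_i\mathbf 1_{\{V_i\ge F\}}\le f$ has mass at least $(1-2\varepsilon)Z$. By \eqref{eq:q} and \eqref{eq:level},
\[
\tilde f\le Ke^{-F}\le Mq_1,\qquad M:=4K^2e^{-b}(2\pi)^{d/2}\le20K^3\kappa^{d/2}Z .
\]
This proves \eqref{eq:dom} with $q=q_1$. Rejection sampling from $q_1$ produces the law proportional to $\min\{f,Mq_1\}$, which is within $2\varepsilon$ of $\pi$. Each attempt succeeds with probability at least $(1-2\varepsilon)Z/M$. So $\lceil40K^3\kappa^{d/2}\log(1/\varepsilon)\rceil$ attempts all fail with probability at most $\varepsilon$. Adding the errors and the query counts proves the theorem. \qed

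\subsection{Proof of Main Theorem}

Below, $C_\kappa$ denotes constants that depend only on $\kappa$, and $C$ denotes constants that may also depend on $\delta$. The number $\delta\in(0,1/24]$ is chosen in Step 5, in terms of $\kappa$ and $\eta$.

Let $c=c(\kappa,\delta)\le\delta/8$ be small. If $\log n>cd$, then $\kappa^{d/2}\le n^C$ and Theorem~\ref{thm:look} gives the result. So we assume $\log n\le cd$. Then $d$ and $n$ are as large as we need, $\log K\le\delta d/8$, and $a_i-a_*\le C_\kappa d$ by \eqref{eq:ai}. Each step of Algorithm~\ref{alg:leap} reads a new part of the tape, so the estimates below hold conditionally on earlier steps.

\medskip\noindent
1. \emph{From an anchor to a center.} By Lemma~\ref{lem:Q}, a draw from $Q(0,\cdot)$ is an anchor for some component with probability at least $0.8$. So the first line of Algorithm~\ref{alg:leap} fails with probability at most $0.2^n$.

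Now let $x$ be an anchor for $j$. Except with probability $n^{-9}$, its pool can be coupled with $n^{11}$ independent labeled draws from $\sum_i\alpha_i(x)\pi_i$. The expected number with label $j$ is at least $n^9$. Except with probability $O(n^{-9})$, the pool thus contains $n^8$ independent draws from $\pi_j$. Except with probability $O(n^{-3})$, these draws have the following three properties.
\begin{enumerate}[(i)]
\item They all lie in $\B(0,n^2)$, by \eqref{eq:tail}.
\item The average of $\alpha$ over them is within $n^{-2}$ of $\int\alpha\,d\pi_j$ in $\ell^1$. Indeed, the mean square of this error is at most $K/n^8$.
\item Some $\lceil\delta^{-2}\rceil$ of them have an average $z_j$ with $|z_j-m_j|^2\le2\delta^2d$. Indeed, disjoint groups of this size have this property independently, each with probability at least $1/2$.
\end{enumerate}
The encoder names the group in (iii). Then $|z_j|\le3n$. Since $|y-m_j|^2\ge\gamma|y-z_j|^2-|z_j-m_j|^2/\delta$, Lemma~\ref{lem:env}(b) gives
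\begin{equation}\label{eq:cover}
V_j(y)\ge a_*-\delta d+\tfrac\gamma2|y-z_j|^2\qquad\text{for all }y .
\end{equation}

\medskip\noindent
2. \emph{The floor.} Suppose the components in a nonempty proper subset $J$ of $\{1,\dots,K\}$ have been treated as in Step 1. Let $i\notin J$ minimize $D(\mu_i)$. The encoder chooses
\[
\ell=\lceil D(\mu_i)^2\rceil+d\le20n^2,\qquad b\in V(0)+\mathbb Z,\qquad a_*-3\delta\ell-1<b\le a_*-3\delta\ell .
\]
Since $|V(0)-a_*|\le n^3$, these numbers take $O(\log n)$ bits. By \eqref{eq:cover},
\begin{equation}\label{eq:known}
V_j\ge F+2\delta\ell\quad\text{for }j\in J,\qquad\text{and}\qquad 0\le a_k-b\le C_\kappa d+3\delta\ell\quad\text{for all }k .
\end{equation}
Call a trial \emph{successful} if it passes and returns an anchor for some $k\notin J$. We claim that one of the two kinds of trial uses at most $n^C$ queries and satisfies
\begin{equation}\label{eq:claim}
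\Pr(\text{success})\ge n^{-C}e^{-C_\kappa\delta d}\kappa^{-d/2},\qquad \Pr(\text{pass})\le n^C\Pr(\text{success}).
\end{equation}

\medskip\noindent
3. \emph{First case: some $k\notin J$ has $\pi_k(V_k\ge F)\ge1/2$.} We use cold trials. By \eqref{eq:tail}, there is a point $x$ with $F(x)\le V_k(x)\le a_k+C_\kappa d$. By \eqref{eq:known}, $D(x)^2\le C_\kappa d+6\delta\ell$. The choice of $i$ then gives
\[
\ell\le D(\mu_k)^2+d+1\le2D(x)^2+2|x-\mu_k|^2+d+1\le C_\kappa d+12\delta\ell .
\]
Thus $\ell\le C_\kappa d$, and
\[
M:=\int\hat\rho\le Ke^{-b}(2\pi/\gamma)^{d/2}\le eK\,e^{C_\kappa\delta d}\kappa^{d/2}Z .
\]
A cold trial passes with probability at most $Z/M$. On $\{V_k\ge F\}$ we have $f_k\le\min\{f,\hat\rho\}$. So the trial succeeds with probability at least
\[
\frac1M\int_{A_k\cap\{V_k\ge F\}}f_k\ge0.4\,w_k\frac ZM .
\]
This proves \eqref{eq:claim}.

\medskip\noindent
4. \emph{Second case: every $k\notin J$ has $\pi_k(V_k<F)>1/2$.} We use hot trials. Apply Lemma~\ref{lem:scout} to $i$, with $\varepsilon=1/2$, $\Lambda=n^3$ and $\beta_0=\delta^2d/\ell$. Then $H\le C_\kappa d$ and $\Gamma\le C_\kappa\delta d$. The bound on $\beta r^2$ and \eqref{eq:known} give $\beta\ell\le C_\kappa d+12\delta\beta\ell$. Hence $\beta\ell\le C_\kappa d$ and $\beta(a_*-b)\le C_\kappa\delta d$. Moreover, $a_i+H/\beta_0\le b+C_1\ell$ if we fix $C_1=C_\kappa\delta^{-2}$. Since $V\le V_i$, the lemma yields
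\[
\Pr(\text{pass})\ge n^{-C}e^{-C_\kappa\delta d}\kappa^{-d/2}.
\]
It remains to show that from \emph{every} passing point $x$ the trial succeeds with probability at least $n^{-C}$.

\smallskip
\emph{The penalized target is comparable to a log-concave mixture.} Put $g_k=f_k(1+\hat\rho/f_k)^{-N}$. As $f_k\le f\le K\max_kf_k$,
\begin{equation}\label{eq:compare}
\sum_kg_k\le g\le K^{N+1}\sum_kg_k .
\end{equation}
We have $-\log g_k=V_k+Ns(\Phi_k)$, where $s(u)=\log(1+e^u)$ and $\Phi_k=V_k+\log\hat\rho$. The Hessian of $\log\hat\rho$ is $-\gamma I$ plus $\gamma^2$ times a covariance matrix of the centers. Therefore
\[
(1-\gamma)I\preceq\nabla^2\Phi_k\preceq(\kappa+9n^2)I .
\]
Since $s$ is convex and increasing, $-\log g_k$ is $1$-strongly convex. Next, $\Phi_k(0)\ge-5n^2$ and $|\nabla\Phi_k(0)|\le(\kappa+3)n$. So $\min\Phi_k\ge-n^C$, and $|\nabla\Phi_k|^2\le n^C(1+|\Phi_k|)$. As $s'\le1$ and $s''(u)\le e^{-|u|}$, the Hessian of $-\log g_k$ is at most $LI$ with $L=n^C$. The hot trial uses this $L$.

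\smallskip
\emph{The penalty is moderate near $x$.} Choose $k$ with $V_k(x)\le V(x)+\log K$. Then $V_k(x)-a_k\le(C_1+1)\ell$. For $y\in\B(x,\theta\sqrt d)$, \eqref{eq:basic} and $d\le\ell$ give
\[
V(y)\le V_k(y)\le V(x)+\log K+\theta\ell\sqrt{2\kappa(C_1+1)}+\tfrac12\kappa\theta^2\ell .
\]
Put $v=\sqrt{2(V(x)-b)_+}$, so that $v\le D(x)$ and $v^2\le2C_1\ell$. Since $D(y)\ge(v-\theta\sqrt d)_+$,
\[
F(y)\ge b+\tfrac12v^2-v\theta\sqrt d\ge V(x)-\theta\ell\sqrt{2C_1}.
\]
Fix $\theta\in(0,1)$ so small that $V(y)\le V(x)+\delta\ell/4$ and $F(y)\ge V(x)-\delta\ell/4$. On the ball we then have $1+\hat\rho/f\le1+Ke^{\delta\ell/2}\le e^{\delta\ell}$ and $f\ge e^{-b-(C_1+1)\ell}$. The ball has volume at least $\theta^d$, so its uniform density $\sigma_0$ satisfies
\[
\sigma_0\le\Xi\,g,\qquad \Xi=\theta^{-d}\exp\bigl(b+(C_1+1)\ell+N\delta\ell\bigr).
\]
Since $g$ is invariant, $\sigma=\sigma_0\bar P$ obeys the same bound. Also $Ze^b\le Ze^{a_*}\le e^d$. Fixing $N\ge2(C_1+2+\log(1/\theta))/\delta$, we obtain $\Xi Z\le e^{3N\delta\ell/2}$. In particular, $\KL(\sigma_0|\bar g)\le\log(\Xi Z)\le n^C$.

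\smallskip
\emph{The chain avoids the known components.} Let $\alpha_k=\int\sigma g_k/g$. By \eqref{eq:compare}, $\sum_k\alpha_k\ge K^{-N-1}$. For $j\in J$, \eqref{eq:known} gives $g_j\le f_j(f_j/\hat\rho)^N\le f_je^{-2N\delta\ell}$. Hence
\[
\sum_{j\in J}\alpha_j\le\Xi Ze^{-2N\delta\ell}\le e^{-N\delta\ell/2}\le\tfrac12K^{-N-1},
\]
where the last step uses $\log K\le\delta d/8$.

For $k\notin J$ we have $g_k\le f_k$ everywhere, and $g_k\ge(K+1)^{-N}f_k$ on $\{V_k<F\}$. That set has $\pi_k$-measure above $1/2$, so $\bar g_k(A_k)\ge0.4(K+1)^{-N}$. Lemma~\ref{lem:local} now gives
\[
\sigma\Bigl(\bigcup_{k\notin J}A_k\Bigr)\ge0.2\,K^{-N-1}(K+1)^{-N}-n^C\tau^{-1/2}.
\]
This is at least $n^{-C}$ when $\tau$ is a large enough power of $n$, which proves \eqref{eq:claim}.

\medskip\noindent
5. \emph{Exchanging bits for queries.} Choose $\delta$ so that the constant in \eqref{eq:claim} satisfies $e^{2C_\kappa\delta}\le1+\eta/\kappa$. A trial then succeeds with probability at least $p_0=n^{-C}(\kappa+\eta)^{-d/2}$.

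Except with probability $n^{-3}$, the first success is among the first $\lceil n^3/p_0\rceil$ trials. The expected number of passes up to and including the first success is $\Pr(\text{pass})/\Pr(\text{success})\le n^C$. Except with probability $n^{-3}$, that number is at most $n^{C+3}$.

For an integer $S'\ge0$, divide the first $\lceil n^3/p_0\rceil$ trials into $2^{S'}$ consecutive blocks of nearly equal size. The encoder spends $S'$ bits on the block containing the first success, and $C\log n$ bits on its rank among the passing trials of that block. The sampler recovers the new anchor with at most
\[
n^C\bigl(1+(\kappa+\eta)^{d/2}2^{-S'}\bigr)
\]
queries. The encoder adds to $J$ one new component for which this point is an anchor. After $K-1$ such steps, every component has a pool.

\medskip\noindent
6. \emph{The weights.} By (i), (ii) and Lemma~\ref{lem:Q}(b), the vector $w$ is within $2n^{-2}$ in $\ell^1$ of the convex hull of the vectors $\alpha(y)$, where $y$ ranges over the pool points in $\B(0,n^2)$. These vectors lie in an affine space of dimension $K-1$. By Carath\'eodory's theorem, $K$ points $y_1,\dots,y_K$ suffice. Round their coefficients to a probability vector $\lambda$ whose entries are multiples of $n^{-3}$. Then $\|\sum_l\lambda_l\alpha(y_l)-w\|_1\le4n^{-2}$. By Lemma~\ref{lem:Q}(a), the output law $\sum_l\lambda_lQ(y_l,\cdot)$ is within $1/n$ of $\pi$.

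All the exceptional events together have probability $O(n^{-2})\le1/4$. The message has at most $(K-1)S'+C_2K\log n$ bits, for some $C_2=C_2(\kappa,\eta)$. If $S\ge C_2K\log n$, take $S'=\lfloor(S-C_2K\log n)/(K-1)\rfloor$, so that $2^{-S'}\le n^C2^{-S/(K-1)}$. Otherwise $2^{-S/(K-1)}\ge n^{-C}$, and Theorem~\ref{thm:look} gives the bound without a message. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

1. \emph{The targets.} Let $\mu_1,\dots,\mu_{K-1}$ be independent and uniform on the sphere of radius $R$. Put $\kappa_0=1+1/d$, $u_0=12\log R$, and
\[
\varphi(x)=e^{-\kappa_0|x|^2/2},\qquad f_j(x)=\kappa^{d/2}e^{-\kappa|x-\mu_j|^2/2},\qquad u_j=\log(f_j/\varphi).
\]
Let $\chi$ be a translate of a fixed smooth step function, with values in $[0,1]$, equal to $0$ on $(-\infty,-u_0-1]$ and to $1$ on $[-u_0,\infty)$. Define
\begin{equation}\label{eq:hard}
f=\varphi+\sum_{j<K}\chi(u_j)f_j .
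\end{equation}
Then $f=f_1+\dots+f_K$, where $f_K=\varphi(1-h)$, $h=\sum_{j<K}\psi(u_j)$ and $\psi(u)=(1-\chi(u))e^u$.

The function $\psi$ and its first two derivatives are bounded in absolute value by $Ce^u\mathbf 1_{\{u\le-u_0\}}$. Each $u_j$ is quadratic with Hessian $-(\kappa-\kappa_0)I$, and
\[
|\nabla u_j|^2=\kappa\kappa_0R^2+(\kappa-\kappa_0)(d\log\kappa-2u_j)\le CR^3(1+|u_j|).
\]
Thus $h$, $|\nabla h|$ and $\|\nabla^2h\|$ are at most $CR^4e^{-u_0/2}\le1/(10d)$, if $C_0$ is large. It follows that the Hessian of $-\log f_K$ lies between $I$ and $(1+2/d)I\preceq\kappa I$, and that the mode of $f_K$ lies in $\B(0,1)$. Finally, $\int f_j=(2\pi)^{d/2}$ for $j<K$, and $\frac12\le(2\pi)^{-d/2}\int f_K\le1$. So every such $f$ belongs to the class in the theorem.

\medskip\noindent
2. \emph{A query rarely sees a hidden mode.} Say that $x$ \emph{touches} $j$ if $u_j(x)\ge-u_0-1$. Otherwise the $j$-th term of \eqref{eq:hard} vanishes in a neighborhood of $x$. Touching means
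\[
\kappa|x-\mu_j|^2-\kappa_0|x|^2\le d\log\kappa+2u_0+2 ,
\]
and the right side is at most $R^2/d$ if $C_0$ is large. The origin touches nothing. For $x\ne0$, let $\vartheta$ be the angle between $x$ and $\mu_j$. The minimum of the left side over $|x|$ is
\[
\kappa R^2\Bigl(1-\frac{\kappa(\cos\vartheta)_+^2}{\kappa-\kappa_0}\Bigr).
\]
Touching therefore forces $\vartheta\le\pi/2$ and $\sin^2\vartheta\le(1+2/d)/\kappa$. A spherical cap of angular radius $\vartheta\le\pi/2$ has normalized measure at most $\frac12\sin^{d-1}\vartheta$. So a fixed $x$ touches $j$ with probability at most $p=2\kappa^{-(d-1)/2}$.

\medskip\noindent
3. \emph{Touching all hidden modes.} Consider a deterministic procedure that makes $T'$ queries, and fix times $t_1,\dots,t_{K-1}\le T'$. Run a simulation that answers the $t$-th query using $\varphi$ and only those terms of \eqref{eq:hard} with $t_j\le t$. If each $j$ is first touched at time $t_j$ in the real run, the two runs coincide.

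In the simulation, the $t$-th query depends only on the $\mu_j$ with $t_j<t$. By successive conditioning, the probability that its $t_j$-th query touches $j$ for every $j$ is at most $p^{K-1}$. Summing over the times, the real run touches all hidden modes with probability at most $(T'p)^{K-1}$.

\medskip\noindent
4. \emph{Conclusion.} A draw from $\pi_j$ fails to touch $j$ with probability at most $e^{-u_0}\int\varphi/\int f_j\le1/2$. So a draw from $\pi$ touches $j$ with probability at least $1/(4K)$. An output of accuracy $1/(8K)$ does so with probability at least $1/(8K)$.

Run the sampler $k_0=\lceil8K\log(8K)\rceil$ times, with the same tape and message and with independent private coins, and query each output. This takes at most $T'=k_0(T+1)$ queries. It touches all hidden modes with probability at least $\frac34\cdot\frac78>\frac12$. On the other hand, fix the tape and the coins, and apply Step 3 to each of the $2^S$ possible messages. We obtain $2^S(T'p)^{K-1}\ge1/2$, so $T'\ge\frac14\kappa^{(d-1)/2}2^{-S/(K-1)}$. Since $k_0\le10K\log(8K)$, the theorem follows. \qed

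\subsection{Further discussion}

\begin{remark}
Inequality \eqref{eq:dom} is an integrated form of the exploration hypothesis \cite[Assumption 3.1]{TL}, with $c=\kappa^{-d/2}/(20K^3)$. It is weaker than a pointwise bound, but it is enough for approximate sampling. Compared with \cite[Theorem 3.7]{TL}, it needs no known modes, Hessians, separation or bounded support, and $c$ does not depend on $R$.
\end{remark}

\begin{remark}
Let $K$ and $R\ge C_0\kappa(d+K)$ be polynomial in $d$. By Theorems~\ref{thm:look} and~\ref{thm:lower}, polynomially many queries give accuracy $1/(8K)$ without a message if and only if $\kappa=1+O((\log d)/d)$. The components need not be translates of one another.
\end{remark}

\begin{remark}
The lower bound also applies to adaptive and ensemble samplers that keep updating their state. Suppose that, after a burn-in of any length, the state has $S$ bits. Suppose also that the next $k_0$ outputs cost at most $T$ queries each and are jointly within $1/4$ of $\pi^{\otimes k_0}$. They touch all hidden modes with probability at least $\frac78-\frac14>\frac12$. Step 4 above, with the state in place of the message, gives the same bound on $T$.
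\end{remark}

\section{Limitations and Further Work}

The results are worst-case statements about queries and information. Several questions remain.
\begin{itemize}
\item The encoder in Theorem~\ref{thm:main} knows the target. We do not show that its message can be computed with about $\kappa^{d/2}$ queries, or that the shared tape can be dispensed with.
\item Algorithm~\ref{alg:leap} does a polynomial amount of arithmetic per query. Algorithm~\ref{alg:look} keeps a weight on every point of an exponentially large net, so it is efficient only in its number of queries.
\item The degree of the polynomial in Theorem~\ref{thm:main} grows as $\eta\to0$, and the theorem needs a lower bound on the weights. Theorem~\ref{thm:look} has neither defect. We do not know whether they can be removed for all $S$.
\end{itemize}

\appendix

\section{Proof of Lemmas}\label{app}

We use three published results.
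\begin{itemize}
\item \emph{Stam's inequality} \cite{Stam,DCT}. A density on $\R^d$ with Fisher information $\lambda d$ has differential entropy at least $\frac d2\log(2\pi e/\lambda)$. Equality holds for isotropic Gaussians.
\item \emph{The Poincar\'e inequality} \cite{BL}. If $\nabla^2U\succeq\beta I$, then $\Var\phi\le\beta^{-1}\E|\nabla\phi|^2$ under the law proportional to $e^{-U}$.
\item \emph{The Metropolis spectral gap} \cite[Theorem 1]{ALPW}. If $I\preceq\nabla^2U\preceq LI$, random walk Metropolis for $e^{-U}$ with proposal covariance $(Ld)^{-1}I$ has spectral gap at least $c/(Ld)$, for an absolute $c>0$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:env}}

(a) Let $\phi(\beta)=\log\int\pi_i^\beta$. The entropy of $\pi_{i,\beta}$ is $\mathsf h_\beta=\phi-\beta\phi'$, and $\phi(1)=0$. Hence
\[
\frac{\phi(\beta)}\beta=\int_\beta^1\frac{\mathsf h_t}{t^2}\,dt .
\]
The Fisher information of $\pi_{i,t}$ is $t\,\E_{\pi_{i,t}}\Delta V_i\le t\kappa d$. By Stam's inequality, $\mathsf h_t$ is at least the value it takes when $\pi_i=\mathcal N(0,\kappa^{-1}I)$. The same is then true of $\phi(\beta)$, so
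\[
\int\pi_i^\beta\ge\Bigl(\frac\kappa{2\pi}\Bigr)^{\beta d/2}\Bigl(\frac{2\pi}{\kappa\beta}\Bigr)^{d/2}.
\]
Now use $e^{-(V_i-a_*)}=w_i(2\pi/\kappa)^{d/2}\pi_i$ and $w_i^\beta\ge w_i$.

\medskip\noindent
(b) Put $W=-\log\pi_i$. The function $G=W-\frac12|\cdot|^2$ is convex with $(\kappa-1)$-Lipschitz gradient. The standard lower bound for smooth convex functions, applied to $G$, reads
\[
W(x)\ge W(y)+\nabla W(y)\cdot(x-y)+\tfrac12|x-y|^2+\frac{|\nabla G(x)-\nabla G(y)|^2}{2(\kappa-1)} .
\]
We average this over $y\sim\pi_i$. Write $\E|\nabla W|^2=\E\Delta W=\lambda d$, where $1\le\lambda\le\kappa$, and $v=\E|y-m_i|^2$. Integration by parts gives $\E\nabla W=0$ and $\E[\nabla W(y)\cdot(y-m_i)]=d$. So $v\ge d/\lambda$ by Cauchy--Schwarz. The mean of $|\nabla G(x)-\nabla G(y)|^2$ is at least the total variance of $\nabla W(y)-y$, which is $\lambda d-2d+v$. Stam's inequality bounds $\E W$ from below. Altogether,
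\begin{align*}
W(x)-\tfrac12|x-m_i|^2
&\ge\frac d2\Bigl[\log\frac{2\pi}\lambda-1+\frac1\lambda+\frac{(\lambda-1)^2}{\lambda(\kappa-1)}\Bigr]\\
&=\frac d2\Bigl[\log\frac{2\pi}\lambda-\frac{(\lambda-1)(\kappa-\lambda)}{\lambda(\kappa-1)}\Bigr]
\ge\frac d2\log\frac{2\pi}\kappa .
\end{align*}
The last step uses $\frac{\lambda-1}{\lambda(\kappa-1)}\le\frac1\kappa$ and $1-\frac\lambda\kappa\le\log\frac\kappa\lambda$. Since $V_i=W-\log(w_iZ)\ge W-\log Z$, the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:scout}}

Let $\Omega=\{V_i<F\}$ and $E_\beta=\{V_i\le a_i+H/\beta\}$. By \eqref{eq:tail}, $\pi_{i,\beta}(E_\beta^c)\le\Lambda^{-6}$. Note that $H\le2\Lambda$. We will find $\beta\in[\beta_0,1]$ and $\Omega'\subset\Omega\cap E_\beta$ such that
\begin{equation}\label{eq:layer}
\pi_{i,\beta}(\Omega')\ge\Lambda^{-6},\qquad\beta(F-V_i)\le\Gamma\ \text{ on }\Omega' .
\end{equation}

Suppose first that $\pi_{i,\beta_0}(\Omega)>1/2$. Take $\beta=\beta_0$ and $\Omega'=\Omega\cap E_\beta$. On this set $|x-\mu_i|\le\sqrt{2H/\beta_0}$. Since $D(x)\le r+|x-\mu_i|$, we have $F-V_i\le b-a_i+r^2/2+r|x-\mu_i|$. This gives \eqref{eq:layer}.

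Otherwise, by continuity, there is $\beta\in[\beta_0,1]$ with $\varepsilon\le\pi_{i,\beta}(\Omega)\le1/2$. Put $t=\Lambda^{-2}\beta^{-1/2}$, and let $\Omega_t$ be the part of $\Omega$ within distance $t$ of $\Omega^c$. The Poincar\'e inequality for $\min\{1,\dist(\cdot,\Omega^c)/t\}$ gives
\[
\pi_{i,\beta}(\Omega^c)\,\pi_{i,\beta}(\Omega\setminus\Omega_t)\le\Lambda^4\,\pi_{i,\beta}(\Omega_t).
\]
One of $\Omega_t$ and $\Omega\setminus\Omega_t$ has measure at least $\varepsilon/2$. In either case $\pi_{i,\beta}(\Omega_t)\ge\Lambda^{-5}/4$, so $\Omega'=\Omega_t\cap E_\beta$ has measure at least $\Lambda^{-6}$.

For $x\in\Omega'$, choose $y\notin\Omega$ with $|x-y|\le t$. By \eqref{eq:basic},
\[
V_i(y)\le V_i(x)+t\sqrt{2\kappa H/\beta}+\tfrac12\kappa t^2\le V_i(x)+\frac1{2\beta}.
\]
As $F(y)\le V_i(y)$, it follows that $D(y)^2\le2(V_i(y)-b)\le7\Lambda/\beta$. Hence
\[
F(x)\le F(y)+tD(y)+\tfrac12t^2\le V_i(y)+\frac1{2\beta}\le V_i(x)+\frac1\beta ,
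\]
and \eqref{eq:layer} holds again.

At any $x\in\Omega'$ we have $\beta D(x)^2/2\le\Gamma+H+\beta(a_i-b)$ and $\beta|x-\mu_i|^2\le2H$. With $r^2\le2D(x)^2+2|x-\mu_i|^2$, this proves the bound on $\beta r^2$. By \eqref{eq:layer} and Lemma~\ref{lem:env}(a),
\[
\Bigl(\frac\beta{2\pi}\Bigr)^{d/2}\int_{\Omega'}e^{-\beta D^2/2}
\ge e^{-\Gamma+\beta(b-a_*)}\Bigl(\frac\beta{2\pi}\Bigr)^{d/2}\int_{\Omega'}e^{-\beta(V_i-a_*)}
\ge e^{-\Gamma+\beta(b-a_*)}\Lambda^{-6}w_i\kappa^{-d/2}.
\]
The scout chooses an inverse temperature $\beta'\in[e^{-1/d}\beta,\beta]$ with probability $1/(d\log(e/\beta_0))$, and then $q_{\beta'}\ge q_\beta/2$. Inequality \eqref{eq:q} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

Scale $g$ and the $g_j$ by a common factor so that $\int g=1$, and put $G_j=\int g_j$. Let $\phi_L$ be the density of the proposal increment. The Dirichlet form of $P$ is
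\[
\mathcal E(u)=\frac12\iint(u(x)-u(y))^2\min\{g(x),g(y)\}\,\phi_L(x-y)\,dx\,dy .
\]
Since $\min\{g(x),g(y)\}\ge\sum_j\min\{g_j(x),g_j(y)\}$, the spectral gap bound gives
\[
\mathcal E(u)\ge\frac c{Ld}\sum_jG_j\Var_{\bar g_j}u .
\]
Let $h_t$ be the density of $\sigma_0e^{t(P-I)}$ with respect to $g$. Differentiating $\int h_t\log h_t\,g$ and using $(u-v)(\log u-\log v)\ge4(\sqrt u-\sqrt v)^2$ gives the usual dissipation bound
\[
4\int_0^\tau\mathcal E(\sqrt{h_t})\,dt\le\KL(\sigma_0|g).
\]
For independent $X,Y\sim\bar g_j$, Cauchy--Schwarz gives
\[
\E_{\bar g_j}\bigl|h_t-\E_{\bar g_j}h_t\bigr|\le\E|h_t(X)-h_t(Y)|\le\bigl(8\,\E_{\bar g_j}h_t\cdot\Var_{\bar g_j}\sqrt{h_t}\bigr)^{1/2}.
\]
Multiply by $G_j$ and sum over $j$. Since $\sum_jG_j\E_{\bar g_j}h_t\le1$, another use of Cauchy--Schwarz yields
\[
\sum_j\Bigl\|h_tg_j-\Bigl(\int h_tg_j\Bigr)\bar g_j\Bigr\|_{L^1}\le C\sqrt{Ld\,\mathcal E(\sqrt{h_t})}.
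\]
Averaging over $t\in[0,\tau]$ and applying Jensen's inequality proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:Q}}

Let $r_i=f_i/f$, let $U$ be the kernel that adds a uniform point of $\B(0,n^{-4})$, and define $\alpha_i=U\bar Pr_i$.

\medskip\noindent
(a) By \eqref{eq:basic}, $\pi(y)\ge n^{-1}(2\pi)^{-d/2}e^{-\kappa|y-\mu_1|^2/2}$. For $|x|\le n^2$ and large $n$, this gives $\KL(U(x,\cdot)|\pi)\le n^5$. Apply Lemma~\ref{lem:local} with $g=f$ and $g_j=f_j$.

\medskip\noindent
(b) We have $\|\pi_iU-\pi_i\|_{L^1}\le n^{-4}\int|\nabla\pi_i|\le n^{-4}\sqrt{\kappa d}\le n^{-3}$, and so the same bound holds for $\pi$. The claim follows because $\pi\bar P=\pi$ and $\int r_i\,d\pi=w_i$.

\medskip\noindent
(c) The operator $\bar P$ is self-adjoint and positive semidefinite on $L^2(\pi)$, and it fixes constants. Hence $\langle u,\bar Pu\rangle_\pi\ge(\int u\,d\pi)^2$ for all $u$. Take $u=r_i\mathbf 1_E$, where $E=\{\bar Pr_i<w_i/100\}$. Since $0\le u\le r_i$,
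\[
\bigl(w_i\pi_i(E)\bigr)^2\le\langle u,\bar Pr_i\rangle_\pi\le\frac{w_i}{100}\,w_i\pi_i(E).
\]
Thus $\pi_i(E)\le1/100$, and $(\pi_iU)(E)\le1/50$. By Markov's inequality, $U(x,E)\le1/2$ outside a set of $\pi_i$-measure $1/25$. For such $x$, $\alpha_i(x)\ge w_i/200\ge n^{-2}$. Finally, $\pi_i(|x|>n^2)\le e^{-n}$ by \eqref{eq:tail}. \qed

\end{document}
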